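\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Private Federated Submodel Learning with Storage Constrained Databases: A Short Achievability Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private federated submodel learning (FSL), a user reads and updates one of several submodels held by non-colluding databases. No database may learn the submodel index, the update, or the model. Vithana and Ulukus gave an explicit achievable communication cost for databases with unequal storage capacities. Their proof divides each capacity among up to four MDS codes and then solves a separate filling problem for each code. In this work, we give a short, self-contained proof of their theorem. Once each code is weighted by its share of the coded symbols, a single application of the classical wrap-around rule places all the codes together. The same argument gives their theorem for equal capacities. As in the original result, the field is sufficiently large, the submodels are long, queries are not charged, and each $(K,R)$ code used in the cost formula must satisfy $R\geq K+3$.
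\end{abstract}

\section{Introduction}

Federated submodel learning (FSL) reduces the communication needed to train a large model by letting each user work on just one part of it. Both the choice of that part and the resulting update depend on the user's data. They can be hidden in the information-theoretic sense if the model is secret shared among non-colluding databases \cite{JJ}. The resulting task, called private read-update-write (PRUW), adds a writing phase to private information retrieval (PIR) \cite{CKGS,SJ}.

A database with limited space can hold a portion of the model, a coded version of it, or a combination of the two. Banawan, Arasli and Ulukus studied this combination for PIR \cite{BAU}. Vithana and Ulukus developed it for PRUW with equal capacities \cite{VU22} and with unequal capacities \cite{VU23}, and gave the full treatment in \cite{VU}. Their main theorem fills every database using a mixture of $(K,R)$ MDS codes. Such a code combines $K$ parameters into one coded symbol and gives shares of that symbol to $R$ databases. More recently, Zhao, Jia and Jia \cite{ZJJ} found the optimal read and update costs in a related model, which has dropouts and partial storage constraints but no index privacy.

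Most of the proof in \cite{VU} concerns the placement of the codes. It first divides each capacity between two values of $K$, and then divides each portion between two values of $R$. Every division involves a mixing coefficient, which is shown to lie in $[0,1]$ by a counting argument. The proportions of the codes are obtained from KKT conditions. Finally, each code is placed in its allotted space by the filling theorem of \cite{BAWU,WCJ}. Equal capacities require another construction, since denominators in the allocation formulas can vanish.

In this paper, we choose the sets of databases first and attach the codes afterwards. We represent the coded symbols by the points of a circle, and wrap the capacities around it as consecutive arcs. A coded symbol is held by the databases whose arcs cover it. The number of covering arcs takes at most two consecutive values, which are exactly the values of $R$ that the theorem needs. A share occupies the same space for every $K$, so the choice of $K$ at each point does not affect the placement. This removes the division of capacities, the filling theorem and the KKT analysis from the proof.

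The tools that we use are known. The wrap-around rule is McNaughton's scheduling rule \cite{McN}, and also appears as Madow's systematic sampling \cite{Madow}. It has been used for cache placement \cite{BG,IY}, and related cyclic assignments appear in gradient coding \cite{WGTLL} and in PIR with equal capacities \cite{WCJ}. The read-write scheme is that of Jia and Jafar \cite{JJ}, in the variant of \cite{VU23} that omits one database from the reading phase when $R-K$ is even. We express it through packed secret sharing \cite{FY}, so that one polynomial identity verifies both phases. Our contribution is the shorter proof, whose main step is the simultaneous placement in Lemma~\ref{lem:place}. The only result that we use without proof is polynomial interpolation.

\section{Problem Formulation}\label{sec:model}

We use the model of \cite{VU}. There are $M$ submodels $W_1,\dots,W_M\in\mathbb{F}_q^L$ and $N\geq4$ non-colluding databases. The content $S_n$ of database $n$ satisfies $H(S_n)\leq\mu(n)ML$ in $q$-ary units, where $\mu(n)\in(0,1]$. The database is \emph{completely filled} if equality holds. The constraints are \emph{homogeneous} if all $\mu(n)$ are equal, and \emph{heterogeneous} otherwise.

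At time $t$, a user with index $\theta=\theta^{[t]}$ sends a query $Q_n^{[t]}$ to database $n$ and receives an answer $A_n^{[t]}$. The user computes an update $\Delta^{[t]}\in\mathbb{F}_q^L$ and uploads $U_n^{[t]}$, after which the database changes its content. Indices and updates may depend on the users' data and on the submodels that they have read. The noise used by the scheme is independent of the users' data and of the initial model.

\emph{Privacy and security:} The indices, the updates and the submodels must each be independent of everything that a single database has seen. We prove the joint condition
\begin{align}\label{eq:privacy}
I\big(\theta^{[1:t]},\Delta^{[1:t]},W_{1:M}^{[0:t]};\ Q_n^{[1:t]},U_n^{[1:t]},S_n^{[0:t]}\big)=0\quad\text{for all $n$ and $t$},
\end{align}
which implies all three requirements.

\emph{Correctness:} The queries and answers at time $t$ must determine $W_\theta^{[t-1]}$. After the writing phase, the storage must represent $W_\theta^{[t]}=W_\theta^{[t-1]}+\Delta^{[t]}$, with the other submodels unchanged.

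\emph{Cost:} The total cost is the number of symbols downloaded in the reading phase plus the number uploaded in the writing phase, divided by $L$. Queries are not counted. Their size in the scheme below does not depend on $L$.

Two conventions are implicit in \cite{VU}. First, the field contains enough distinct constants. We never need more constants than \cite{VU} does, and $q\geq2N$ always suffices. Second, the submodels are long enough to be cut into prescribed fractions, each consisting of whole subpackets. For rational $\mu(n)$, all our fractions are rational, and the results are exact for every $L$ divisible by a suitable integer. For irrational $\mu(n)$, we round each part up to whole subpackets. This adds $O(1/L)$ to the normalized storage and to the cost, and the results hold in the limit $L\to\infty$.

\section{Main Result}

A pair of positive integers $(K,R)$, which we call a code, is \emph{admissible} if $R\geq K+3$. For an admissible code, let
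\begin{align}\label{eq:CT}
C_T(K,R)=\begin{cases}
\frac{4R}{R-K-1}, & \text{if $R-K$ is odd},\\[2pt]
\frac{4R-2}{R-K-2}, & \text{if $R-K$ is even}.
\end{cases}
\end{align}
For any other pair, set $C_T(K,R)=\infty$. Terms with coefficient zero are omitted from sums. Given the storage constraints, define
\begin{gather}
k=\frac{1}{\max_n\mu(n)},\qquad p=\sum_{n=1}^N\mu(n),\qquad r=kp,\qquad s=\lfloor k\rfloor p,\\
a=\lfloor k\rfloor,\qquad b=\lfloor r\rfloor,\qquad u=k-a,\qquad v=r-b,\qquad \sigma=s-\lfloor s\rfloor.
\end{gather}

\begin{theorem}[Theorem 1 of \cite{VU}]\label{thm:het}
In the setting of Section~\ref{sec:model}, with arbitrary $\mu(n)\in(0,1]$, let
\begin{align}
C_1&=(1-\sigma)\,C_T(a,\lfloor s\rfloor)+\sigma\,C_T(a,\lfloor s\rfloor+1),\label{eq:C1}\\
C_2&=\alpha\beta\,C_T(a,b)+\alpha(1-\beta)\,C_T(a,b+1)\nonumber\\
&\quad+(1-\alpha)\delta\,C_T(a+1,b)+(1-\alpha)(1-\delta)\,C_T(a+1,b+1),\label{eq:C2}
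\end{align}
with $\alpha,\beta,\delta$ as in Table~\ref{tab:cases}. If $\min\{C_1,C_2\}$ is finite, then there is a correct PRUW scheme that satisfies \eqref{eq:privacy}, completely fills all $N$ databases, and has total cost $\min\{C_1,C_2\}$.
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
case & $b-a$ & condition & $\alpha$ & $\beta$ & $\delta$\\
\hline
1 & odd & $v\leq u$ & $\frac{a(1-u)}{k}$ & $1$ & $1-\frac{v}{u}$\\
2 & odd & $v>u$, $s>b$ & $\frac{a(1-u)}{k}$ & $\frac{1-v}{1-u}$ & $0$\\
3 & odd & $v>u$, $s\leq b$ & $\frac{a(s+p-b-1)}{b-a}$ & $1$ & $0$\\
4 & even & $u+v<1$ & $\frac{a(1-u)}{k}$ & $1-\frac{v}{1-u}$ & $1$\\
5 & even & $u+v\geq1$ & $\frac{a(s+p-b)}{a+b+1}$ & $0$ & $1$\\
\hline
\end{tabular}
\caption{The parameters in \cite[Eqs.~(9)--(14)]{VU}. In case 1, take $\delta=1$ if $u=0$.}
\label{tab:cases}
\end{table}

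\begin{remark}
The statement makes two points of \cite{VU} explicit. Admissibility is required in \cite[Eq.~(39)]{VU}, and without it the denominators in \eqref{eq:CT} are not positive. Also, we write $\lfloor x\rfloor+1$ where \cite{VU} writes $\lceil x\rceil$, which matters only at integers. For integer $s$, the literal ceiling would give $C_1=0$, whereas \eqref{eq:C1} gives the cost of the single code $(a,s)$ prescribed in \cite[App.~A]{VU}. For integer $k$, our formulas give $C_2=C_1$. For integer $r$ and non-integer $k$, the two notations give the same $C_2$.
\end{remark}

\begin{theorem}[Theorem 2 of \cite{VU}]\label{thm:hom}
In the setting of Section~\ref{sec:model}, let $\mu(n)=\mu\in[\frac{1}{N-3},1]$ for all $n$. There is a correct PRUW scheme that satisfies \eqref{eq:privacy} and the storage constraints, and whose total cost is the value at $\mu$ of the lower convex hull of the points
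\begin{align}\label{eq:points}
\left(\frac{R}{NK},\ \frac{4R}{R-K-1}\right),\qquad 4\leq R\leq N,\quad 1\leq K\leq R-3,\quad \text{$R-K$ odd}.
\end{align}
To the right of the last point, the hull is extended as a constant.
\end{theorem}

\section{Proposed Scheme: Heterogeneous Storage Constraints}

This section proves Theorem~\ref{thm:het}. We first show how to read and write for a given placement, and then construct the placement.

\subsection{General PRUW Scheme}

A \emph{placement} cuts all submodels in the same way into finitely many parts. Each part contains a fraction $w$ of every submodel, and is assigned an admissible code $(K,R)$ and a set of $R$ databases. The part puts a \emph{load} of $w/K$ on each database in this set, and has \emph{cost} $w\,C_T(K,R)$.

\begin{lemma}\label{lem:pruw}
For every placement, there is a correct PRUW scheme satisfying \eqref{eq:privacy} whose total cost is the sum of the costs of the parts. At all times, each database holds independent uniform symbols, and their number is $ML$ times its total load.
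\end{lemma}

\begin{proof}
Consider one part, and number its databases $1,\dots,R$. Let $y=\lfloor(R-K-1)/2\rfloor\geq1$. Throughout, $j\in\{1,\dots,y\}$ and $\ell\in\{1,\dots,K\}$. Fix distinct public constants\footnote{This is $R+K+y-1<2N$ constants. The scheme in \cite{VU} uses $R+Ky\geq R+K+y-1$.} $z_1,\dots,z_R,f_2,\dots,f_{K+y}\in\mathbb{F}_q$, and put
\begin{align}
g_j(z)=\prod_{\ell=1}^K(z-f_{j+\ell}),\qquad h_\ell(z)=\prod_{j=1}^y(z-f_{j+\ell}).
\end{align}
Every noise variable below is uniform and is drawn independently.

\emph{Storage:} Split the part into subpackets with $Ky$ parameters from each submodel. A subpacket consists of vectors $W_{j,\ell}\in\mathbb{F}_q^M$, with one coordinate per submodel. It is represented by polynomials $P_1,\dots,P_y$ with coefficients in $\mathbb{F}_q^M$ such that
\begin{align}\label{eq:inv}
\deg P_j\leq K+y,\qquad P_j(f_{j+\ell})=W_{j,\ell}.
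\end{align}
Initially, $P_j$ is the interpolant of degree less than $K$, plus $g_j$ times a noise vector. Database $n$ stores $P_1(z_n),\dots,P_y(z_n)$. This is $My$ symbols for $MKy$ parameters, which gives the stated load.

\emph{Reading phase:} Let $e_\theta$ be the $\theta$th unit vector of $\mathbb{F}_q^M$. The user draws noise vectors $Z_i$, sets
\begin{align}
\phi_i(z)=\frac{e_\theta}{z-f_i}+Z_i,\qquad i=2,\dots,K+y,
\end{align}
and sends the vectors $\phi_i(z_n)$ to database $n$ for $n=1,\dots,R$. This query serves all subpackets of the part. If $g$ is a scalar polynomial with a simple root at $f_i$, then $g\phi_i$ is a polynomial of degree at most $\deg g$, and at each root $f$ of $g$,
\begin{align}\label{eq:select}
(g\phi_i)(f)=\begin{cases}
g'(f_i)\,e_\theta, & \text{if $f=f_i$},\\
0, & \text{otherwise}.
\end{cases}
\end{align}
Here $g'$ is the formal derivative, and $g'(f_i)\neq0$.

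For each subpacket, the first $K+2y+1\leq R$ databases return the $K$ symbols $F_\ell(z_n)$, where
\begin{align}
F_\ell=\sum_{j=1}^y P_j^{T}\phi_{j+\ell}.
\end{align}
Since $h_\ell F_\ell$ is a polynomial of degree at most $K+2y$, the user can interpolate it. By \eqref{eq:inv} and \eqref{eq:select}, its value at $f_{j+\ell}$ is $h_\ell'(f_{j+\ell})\,W_{j,\ell}^Te_\theta$. This gives all $Ky$ required parameters.

\emph{Writing phase:} Let $\Delta_{j,\ell}\in\mathbb{F}_q$ be the updates for a subpacket. The user takes the polynomial of degree less than $y$ whose value at $f_{j+\ell}$ is $\Delta_{j,\ell}/g_j'(f_{j+\ell})$ for every $j$, and adds $h_\ell$ times a noise symbol. Call the result $\psi_\ell$. Each of the $R$ databases receives the $K$ symbols $\psi_\ell(z_n)$ and carries out, at its own point $z_n$, the update
\begin{align}
P_j\ \leftarrow\ P_j+\sum_{\ell=1}^K\psi_\ell\,g_j\,\phi_{j+\ell}.
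\end{align}
The increment is a polynomial of degree at most $K+y$. By \eqref{eq:select}, its value at $f_{j+\ell}$ is $\Delta_{j,\ell}\,e_\theta$. Hence \eqref{eq:inv} holds for the updated model.

\emph{Cost:} For $Ky$ parameters, the user downloads $K(K+2y+1)$ symbols and uploads $KR$. If $R-K$ is odd, then $K+2y+1=R$, and the cost per parameter is $2R/y$. If $R-K$ is even, then $K+2y+1=R-1$, and it is $(2R-1)/y$. Both values agree with \eqref{eq:CT}.

\emph{Privacy and security:} We now consider all parts together. Decoding is exact, so $X=(W_{1:M}^{[0]},\theta^{[1:t]},\Delta^{[1:t]})$ is independent of the noise. Given $X$, each symbol of $(S_n^{[0]},Q_n^{[1:t]},U_n^{[1:t]})$ is a constant plus a nonzero multiple of a noise symbol that occurs nowhere else in this tuple. The tuple is therefore uniform and independent of $X$. It determines $S_n^{[0:t]}$, and $X$ determines $W_{1:M}^{[0:t]}$, which proves \eqref{eq:privacy}. Finally, $S_n^{[t]}-S_n^{[0]}$ is a function of $(Q_n^{[1:t]},U_n^{[1:t]})$, so $S_n^{[t]}$ is also uniform.
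\end{proof}

\subsection{Storage Mechanism}

By Lemma~\ref{lem:pruw}, it remains to find placements of costs $C_1$ and $C_2$, whenever these are finite, with total load $\mu(n)$ on every database $n$.

\subsubsection{Submodel Partitioning}

In the next lemma, $x_i$ is the fraction of \emph{coded symbols} that use the $i$th code, and $\kappa$ is the average number of parameters in a coded symbol.

\begin{lemma}\label{lem:place}
Let $(K_1,R_1),\dots,(K_m,R_m)$ be admissible codes with all $R_i\in\{\rho,\rho+1\}$ for some integer $\rho$. Suppose that positive weights $x_i$ with sum $1$ satisfy
\begin{align}\label{eq:means}
\kappa:=\sum_i x_iK_i\leq k,\qquad \sum_i x_iR_i=\kappa p.
\end{align}
Then there is a placement with total load $\mu(n)$ on every database $n$, in which code $i$ carries a fraction $x_iK_i/\kappa$ of every submodel.
\end{lemma}

\begin{proof}
Let $\lambda$ be the total weight of the codes with $R_i=\rho+1$, so that $\kappa p=\rho+\lambda$. Cut $[0,\rho+\lambda)$ into consecutive half-open intervals $I_1,\dots,I_N$ of lengths $\kappa\mu(1),\dots,\kappa\mu(N)$. For $\xi\in[0,1)$, define
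\begin{align}
\mathcal{N}(\xi)=\{n:\ I_n\text{ contains one of }\xi,\ \xi+1,\ \xi+2,\ \dots\}.
\end{align}
Since $\kappa\mu(n)\leq1$, no $I_n$ contains two of these points. Consequently,
\begin{enumerate}
\item[(i)] the set of $\xi$ with $n\in\mathcal{N}(\xi)$ has total length $\kappa\mu(n)$;
\item[(ii)] $|\mathcal{N}(\xi)|=\rho+1$ if $\xi<\lambda$, and $|\mathcal{N}(\xi)|=\rho$ otherwise.
\end{enumerate}
Now cut $[0,1)$ into half-open intervals $J_i$ of lengths $x_i$, putting those with $R_i=\rho+1$ first. By (ii), $|\mathcal{N}(\xi)|=R_i$ on $J_i$. Cut further at the fractional parts of the endpoints of the $I_n$, so that $\mathcal{N}(\xi)$ is constant on each piece.

For a piece of length $d$ in $J_i$, create a part with fraction $dK_i/\kappa$, code $(K_i,R_i)$ and database set $\mathcal{N}(\xi)$. The fractions for code $i$ add up to $x_iK_i/\kappa$, and these numbers add up to $1$. The load of the part is $d/\kappa$, whichever code it uses. By (i), the total load on database $n$ is $\mu(n)$.
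\end{proof}

\subsubsection{Submodel Encoding}

We now choose the weights. Codes of weight zero are discarded. When the cost in question is finite, all remaining codes are admissible.

\emph{The cost $C_1$:} Give the codes $(a,\lfloor s\rfloor)$ and $(a,\lfloor s\rfloor+1)$ the weights $1-\sigma$ and $\sigma$. Then $\kappa=a\leq k$ and $\sum_ix_iR_i=s=\kappa p$. In Lemma~\ref{lem:place}, the fractions equal the weights, so the placement has cost $C_1$.

\emph{The cost $C_2$:} Use the weights in Table~\ref{tab:weights}. In each case, they equal
\begin{align}\label{eq:weights}
(x_1,x_2,x_3,x_4)=\big((1-\tau)\beta,\ (1-\tau)(1-\beta),\ \tau\delta,\ \tau(1-\delta)\big).
\end{align}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & & $(a,b)$ & $(a,b+1)$ & $(a+1,b)$ & $(a+1,b+1)$\\
case & $\tau$ & $x_1$ & $x_2$ & $x_3$ & $x_4$\\
\hline
1 & $u$ & $1-u$ & $0$ & $u-v$ & $v$\\
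2 & $u$ & $1-v$ & $v-u$ & $0$ & $u$\\
3 & $\frac{b-s}{p-1}$ & $1-\tau$ & $0$ & $0$ & $\tau$\\
4 & $u$ & $1-u-v$ & $v$ & $u$ & $0$\\
5 & $\frac{b+1-s}{p+1}$ & $0$ & $1-\tau$ & $\tau$ & $0$\\
\hline
\end{tabular}
\caption{Weights of the four codes in the cases of Table~\ref{tab:cases}.}
\label{tab:weights}
\end{table}

The weights sum to $1$, and $\kappa=a+\tau$. Thus \eqref{eq:means} becomes
\begin{align}\label{eq:check}
\tau\leq u,\qquad x_2+x_4=s+p\tau-b.
\end{align}
To check this, note that $r=(a+u)p$ gives $v=s+pu-b$.
\begin{itemize}
\item In cases 1, 2 and 4, we have $\tau=u$ and $x_2+x_4=v$, so \eqref{eq:check} holds. The weights are nonnegative by the condition that defines the case.
\item In case 3, the conditions say that $0\leq b-s<(p-1)u$. Hence $p>1$ and $0\leq\tau<u<1$. The equality in \eqref{eq:check} is the definition of $\tau$.
\item In case 5, the condition and $s\leq r<b+1$ give $0<b+1-s\leq(p+1)u$. Hence $0<\tau\leq u<1$. The equality in \eqref{eq:check} is again the definition of $\tau$.
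\end{itemize}
So Lemma~\ref{lem:place} applies. The two codes with $K=a$ together carry the fraction
\begin{align}
\frac{a(1-\tau)}{a+\tau}=\alpha.
\end{align}
This equality is immediate when $\tau=u$. In cases 3 and 5, it follows on multiplying the numerator and denominator by $p-1$ and $p+1$, respectively, and using $ap=s$. By \eqref{eq:weights}, the four codes therefore carry the fractions $\alpha\beta$, $\alpha(1-\beta)$, $(1-\alpha)\delta$ and $(1-\alpha)(1-\delta)$. The placement has cost $C_2$.

Applying Lemma~\ref{lem:pruw} to the placement of cost $\min\{C_1,C_2\}$ proves Theorem~\ref{thm:het}.\qed

\subsection{Example}

Let $N=8$, with $\mu(n)=0.4$ for $n\leq5$ and $\mu(n)=0.3$ for $n\geq6$. Then $k=2.5$, $p=2.9$, $r=7.25$ and $s=5.8$. This is case 1, with $\kappa=2.5$ and weights $(\frac12,0,\frac14,\frac14)$. The intervals $I_1,\dots,I_5$ have length $1$, and they are followed by $I_6=[5,5.75)$, $I_7=[5.75,6.5)$ and $I_8=[6.5,7.25)$. Lemma~\ref{lem:place} gives the following placement.
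\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
piece & databases & code & fraction & $C_T$\\
\hline
$[0,0.25)$ & all & $(3,8)$ & $0.3$ & $8$\\
$[0.25,0.5)$ & all except 8 & $(3,7)$ & $0.3$ & $13$\\
$[0.5,0.75)$ & all except 7 & $(2,7)$ & $0.2$ & $7$\\
$[0.75,1)$ & all except 6 & $(2,7)$ & $0.2$ & $7$\\
\hline
\end{tabular}
\end{center}
Each part has load $0.1$. The first five databases hold four parts each and the others hold three, so all are completely filled. The cost is $C_2=9.1$, while $C_1=10.8$.

\section{Proposed Scheme: Homogeneous Storage Constraints}

Theorem~\ref{thm:hom} follows from the same two lemmas. Take a pair $(K,R)$ in \eqref{eq:points}, and set all capacities equal to $R/(NK)$. Then $k=NK/R\geq K$ and $Kp=R$. Lemma~\ref{lem:place}, applied to this code alone, gives a placement with load $R/(NK)$ on every database and cost $4R/(R-K-1)$.

Using different placements on disjoint fractions of the submodels gives another placement, whose loads and cost are the corresponding convex combinations. By Lemma~\ref{lem:pruw}, every point of the lower convex hull is achievable. The pair $(N-3,N)$ gives $\mu=1/(N-3)$. To the right of the last point, the additional space is left unused. This proves Theorem~\ref{thm:hom}.\qed

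\section{Discussion and Conclusions}

We proved both achievability theorems of \cite{VU} from a polynomial read-write scheme and one wrap-around placement. For admissible codes whose values of $R$ differ by at most one, the two conditions on averages in \eqref{eq:means} suffice to fill every database. This explains why the cost in Theorem~\ref{thm:het} depends on the capacities only through their sum and their maximum.

The costs are the same as those in \cite{VU}. That paper also argues that its $\alpha,\beta,\delta$ are optimal within its family of allocations. This assertion is not part of either theorem, and we neither use it nor reprove it. We also make no claim of optimality among all PRUW schemes.

\end{document}
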